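# A Rational-Function Distance for Persistence Diagrams and Two-Sided Wasserstein Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sierpiński–Knopp distance $d_{\rm SK}$ of Tchitchek and Tierny is a fast Hilbertian metric on normalized persistence diagrams. It satisfies $W_2\le\sqrt2\,d_{\rm SK}$, but admits no dataset-independent converse. We encode a diagram by a rational function and obtain a Hilbertian metric $d_R$ with

$$W_2\le d_R\le 32\,W_1\sqrt{2+\log_+(1/W_1)}$$

for diagrams of every cardinality. A randomized algorithm approximates $d_R$ in near-linear time. Like $d_{\rm SK}$, it is unchanged when the same points are added to both diagrams. Among Hilbertian metrics with this invariance that dominate $W_2$, the upper bound is optimal up to a constant. A grid version requires no normalization and satisfies $c\,W_p^{p/2}\le d_p\le C_pW_1^{p/2}$ for each $1<p<2$. Here the exponent $p/2$ is optimal among all Hilbertian metrics. Both constructions provide explicit assignments.

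## 1 Introduction

Kernel methods on persistence diagrams call for a metric that embeds isometrically in a Hilbert space. Such a metric should separate diagrams that are far apart in the Wasserstein sense, and it should be stable under small perturbations. Since diagrams can have very many points, both guarantees should be independent of cardinality.

Tchitchek and Tierny [1] obtain the first guarantee by sorting points along a space-filling curve. Their main theorem is $W_2\le\sqrt2\,d_{\rm SK}$. They list its one-sidedness and the need for a common bounding box as limitations, and they propose surrogates for $W_p$, $p<2$, as future work.

This paper obtains both guarantees at once. We make the points of two augmented diagrams the zeros and poles of a rational function. Its curves of constant argument join zeros to poles, and hence define assignments. One area integral bounds the quadratic cost of these assignments. That integral is a squared Hilbert distance, and this distance is almost Lipschitz in $W_1$.

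### 1.1 Related work

**(i) Hilbert representations.** Sliced kernels [2, 3] and the embeddings of [4, 5] have two-sided bounds that depend on the number of points. Persistence spheres are bi-continuous [6], and landscapes are Lipschitz for a modified ground metric [7]. Cardinality-free bi-Lipschitz embeddings do not exist [4, 8]. Fanning and Aktas [9] show, using Enflo's inequality [10], that a Hilbert-valued map with modulus $o(\sqrt{W_1})$ cannot have a uniformly $W_1$-continuous inverse. The two sides of our estimates must therefore involve different distances.

For probability measures, linearized optimal transport gives estimates of the same shape, $W_2\le d\le CW_1^\beta$. The exponent approaches $1/4$ under moment bounds [11], and the sharp exponent in terms of $W_2$ on compact sets is $1/3$ [12]. For diagrams we reach exponent $1$, up to the square root of a logarithm, by using the integrality of the masses.

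**(ii) Polynomials, phases and grids.** Ferri and Landi [13] and Di Fabio and Ferri [14] represent diagrams by complex polynomials and compare their coefficients. Level curves of circle-valued maps are a known way to bound the $W_1$ distance between their singularities [15], and Bourgain, Brezis and Mironescu [16] bound that distance by a squared $H^{1/2}$ seminorm. These are the closest analytic precedents. We reach quadratic costs through the classical length–area method [17]. Our grid version adds phase features to the randomly shifted grids of Indyk and Thaper [18].

### 1.2 Contributions

- *A two-sided bound.* The metric $d_R$ dominates $W_2$ and has a dataset-independent upper bound (Theorem A.3). It can be approximated in near-linear time (Proposition A.4).
- *Optimality.* No invariant Hilbertian metric dominating $W_2$ has a better modulus, up to a constant, either in $W_1$ or jointly in $W_2$ and the cardinality (Theorem A.5).
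- *Unnormalized diagrams and $1<p<2$.* The metrics $d_p$ come with a fast assignment algorithm (Theorem A.7). Their bounds lose no logarithm (Theorem A.8) and have the best possible exponent (Corollary A.9).

## 2 Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants. Running times count exact arithmetic operations, elementary functions, rounding and random draws at unit cost.

### 2.1 Metrics for persistence diagrams

We identify $(b,d)$ with $(b-\frac12)+i(d-\frac12)\in\mathbb C$. A *diagram* is a finite multiset strictly above the diagonal $\Delta$. It is *normalized* if it lies in the triangle $0\le b\le d\le1$, which is contained in $\{|z|^2\le\frac12\}$. Let $\Pi$ be the orthogonal projection onto $\Delta$.

A partial assignment between $X$ and $Y$ pays $|x-y|^p$ for each matched pair and $|z-\Pi z|^p$ for each unmatched point. The least total cost is $W_p(X,Y)^p$. With $N=|X|+|Y|$, we have $W_q\le W_p$ for $p\le q$, and $W_1\le\sqrt N\,W_2$.

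As in [1], put $\bar X=X+\Pi Y$ and $\bar Y=Y+\Pi X$. We also use the signed measure

$$\sigma=\bar X-\bar Y=(X-\Pi X)-(Y-\Pi Y).$$

Two facts relate these objects to the diagrams.

**(F1)** A bijection $\Gamma:\bar X\to\bar Y$ induces a partial assignment of cost at most $\sum_a|a-\Gamma a|^p$. Keep the pairs in $X\times Y$ and leave the other points unmatched.

**(F2)** Some bijection $\bar X\to\bar Y$ has total length at most $2W_1$. Take a $W_1$-optimal assignment, add $(\Pi y,\Pi x)$ for each matched pair $(x,y)$, and pair each unmatched point with its projection. We write $\lambda$ for the sum of the length measures on the resulting segments.

### 2.2 Hilbertian and invariant metrics

A metric $d$ is *Hilbertian* if it embeds isometrically in a Hilbert space. By Schoenberg's theorems [19], this holds exactly when $d^2$ is conditionally negative definite (CND). In that case $e^{-td^2}$ is positive definite for $t>0$, and $d^\beta$ is Hilbertian for $0<\beta\le1$. Convergent sums and integrals of CND kernels are CND.

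We call $d$ *invariant* if $d(X+Z,Y+Z)=d(X,Y)$ for all diagrams $X,Y,Z$. Examples are $d_{\rm SK}$, the sliced distance of [2], and every distance induced by a linear vectorization.

Our modulus of continuity is

$$\Omega(t)=t\sqrt{2+\log_+(1/t)},\qquad\Omega(0)=0.$$

It is increasing, and $\Omega(Kt)\le K\Omega(t)$ for $K\ge1$.

### 2.3 The Sierpiński–Knopp distance

Let $S$ be the Sierpiński–Knopp curve and $\iota$ its first-hit selector, so that $S\circ\iota=\mathrm{id}$. Then $d_{\rm SK}^2=\int_0^1|(\iota_\#\sigma)([0,t])|\,dt$ [1].

This metric is discontinuous, even on one-point diagrams. Indeed, no planar open set injects continuously into a line. So there are interior points $x_n\to x$ with $\iota(x_n)\to t\ne\iota(x)$ and $\iota(\Pi x_n)\to s$. Since $S(t)=x$ and $S(s)=\Pi x$, the limit measure $\delta_t-\delta_s-\delta_{\iota(x)}+\delta_{\iota(\Pi x)}$ has an atom at $t$. Thus $d_{\rm SK}(\{x_n\},\{x\})\not\to0$.

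Averaging $d_{\rm SK}^2$ over many curves cannot give a modulus better than $\sqrt{W_1}$. Such an average is itself a metric and dominates $cW_2^2$. If a fixed segment is cut into $n$ equal parts, the average is therefore at least $c/n$ between the endpoints of some part.

## 3 Rational distance between normalized persistence diagrams

### 3.1 Overview

The construction has two steps.

**(i) Encoding.** A diagram $X$ is mapped to the rational function

$$R_X(z)=\prod_{x\in X}\frac{z-x}{z-\Pi x}.$$

**(ii) Comparison.** Let $d\mu=\pi^{-1}(1+|z|^2)^{-2}dA$ be the uniform probability measure on the Riemann sphere. Define

$$\psi(e^{s+i\theta})=(1+s^2)^{3/4}-\cos\theta,\qquad d_R(X,Y)^2=16\int_{\mathbb C}\psi\big(R_X/R_Y\big)\,d\mu .$$

**Key properties.** The metric $d_R$ is invariant, because $R_{X+Z}=R_XR_Z$. It is Hilbertian, because $\psi(\zeta/\zeta')$ is CND. Its Gaussian kernel is therefore positive definite.

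### 3.2 Evaluation and computational complexity

We estimate the integral by sampling near the diagram points and evaluating $R_X/R_Y$ in batches. An error of $\varepsilon d_R^2+\tau$ on $d_R^2$ costs $O(\varepsilon^{-2}N\log^2N\log(N/\tau))$ operations (Proposition A.4).

### 3.3 Two-sided Wasserstein control

For all but finitely many angles $\theta$, the curves $\arg(R_X/R_Y)=\theta$ define a bijection $\Gamma_\theta:\bar X\to\bar Y$. Superlinear growth of $\psi$ in $s$ controls the squared lengths of these curves. Subquadratic growth gives stability. The outcome (Theorem A.3) is

$$W_2\le d_R\le32\,\Omega(W_1)\le32\,\Omega(\sqrt N\,W_2).$$

Theorem A.5 shows that both upper bounds are optimal, up to constants, among invariant Hilbertian metrics.

## 4 Grid distances between arbitrary persistence diagrams

### 4.1 Local phase features

Let $e=[u,v]$ be an oriented segment with midpoint $c_e$ and halves $e',e''$. For $x\notin e$, put

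$$\alpha_e(x)=\frac1{2\pi}\operatorname{Arg}\frac{v-x}{u-x},\qquad h_e(x)=\chi\Big(\frac{|x-c_e|}{|e|}\Big)\alpha_e(x),\qquad g_e=\alpha_e-h_e,$$

where $\chi(t)=\min(1,(t-1)_+)$. The function $h_e$ vanishes near $e$ and extends to a $C/|e|$-Lipschitz function on $\mathbb C$. The function $g_e$ is bounded by $\frac12$ and vanishes outside $B(c_e,2|e|)$. Reversing $e$ changes the sign of all three functions.

Angles add, so $\alpha_e=\alpha_{e'}+\alpha_{e''}$. For a square $Q$ with counterclockwise sides, the winding number gives $\sum_{e\in\partial Q}\alpha_e=1_Q$. Hence, off the segments involved,

$$\phi_Q:=\sum_{e\in\partial Q}h_e=1_Q-\sum_{e\in\partial Q}g_e,\qquad b_e:=h_{e'}+h_{e''}-h_e=g_e-g_{e'}-g_{e''}.\tag{1}$$

In each case the first expression shows that the function is Lipschitz, and the second shows that its support is local.

The level-$j$ grid with shift $\omega$ has vertex set $\omega+2^j\mathbb Z^2$. With $\psi_0(s)=\sqrt{1+s^2}-1$, we sum over its cells and edges:

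$$E_j^\omega=\sum_Q\psi_0(\sigma(\phi_Q))+\sum_e\Big[\psi_0(\sigma(b_e))+\sin^2\big(\pi\sigma(g_e)\big)\Big].$$

This is periodic in $\omega$, and we write $\bar E_j$ for its mean. For $1<p<2$ and arbitrary diagrams, define

$$d_p(X,Y)^2=\sum_{j\in\mathbb Z}2^{jp}\bar E_j .$$

For normalized diagrams, define $d_2$ in the same way, with $p=2$ and the sum restricted to $j\le1$.

### 4.2 Assignments and bounds

Rounding the numbers $\sigma(g_e)$ produces an integer flow between cells. A single shift and $L$ levels then yield an assignment in $O(NL)$ expected operations, with cost bounded in terms of the computed features (Theorem A.7). Averaging over shifts gives (Theorem A.8)

$$c\,W_p^{p/2}\le d_p\le C_p\,W_1^{p/2}\qquad(1<p<2),$$

with constants independent of the number and location of the points.

## 5 Limitations

The factor $\sqrt{\log(1/W_1)}$ is proved necessary only for invariant metrics. We leave open whether some non-invariant Hilbertian metric satisfies $W_2\le d\le CW_1$.

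The improvement concerns worst-case guarantees, and $d_R$ can exceed $d_{\rm SK}$ on particular pairs. The fast assignment algorithm is attached to the grid metrics, whose bound at $p=2$ has a full logarithm. We report no experiments and do not analyze floating-point errors.

## 6 Conclusion

A metric on persistence diagrams can dominate $W_2$, be Hilbertian, invariant and fast to approximate, and still be nearly Lipschitz in $W_1$. The best modulus for such a metric is of order $t\sqrt{\log(1/t)}$ as $t\to0$. For $1<p<2$, the corresponding estimate holds without normalization, and its best exponent is $p/2$.

## Appendix A. Proofs

Put $\kappa(t)=\min(t^2,t^{3/2})$. For $K\ge1$ we have $\kappa(Kt)\le K^2\kappa(t)$.

**Lemma A.1 (Scalar kernels).** *The kernels $\psi(\zeta/\zeta')$, $\psi_0(s-s')$ and $\sin^2(\pi(s-s'))$ are CND. Moreover, $\psi(e^f)\le2\kappa(|f|)$ for every $f\in\mathbb C$.*

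*Proof.* For $0<\beta<1$ there is $c_\beta>0$ with

$$(1+s^2)^\beta-1=c_\beta\int_0^\infty(1-e^{-ts^2})\,e^{-t}t^{-1-\beta}\,dt .$$

Gaussian kernels are positive definite, so the left side defines a CND kernel. Also $1-\cos(\theta-\theta')=\frac12|e^{i\theta}-e^{i\theta'}|^2$ is CND. This proves the first claim. The second follows from $(1+s^2)^{3/4}-1\le\kappa(|s|)$ and $1-\cos\theta\le\min(\theta^2/2,2)\le\kappa(|\theta|)$. ∎

**Lemma A.2 (Potential estimate).** *Let $P$ be either $\mu$ on the Euclidean plane or normalized area on the flat torus $\mathbb C/r\mathbb Z^2$. Put $u=4W_1$ in the first case and $u=8W_1/r$ in the second. Then $U(z)=\int\operatorname{dist}(z,\zeta)^{-1}d\lambda(\zeta)$ satisfies, for every measurable set $E$,*

$$\int U\,dP\le2u,\qquad\int\kappa(U)\,dP\le2\Omega(u)^2,\qquad\int_EU^{3/2}dP\le4u^{3/2}P(E)^{1/4}.$$

*Proof.* If $E$ has finite area $|E|$, comparison with a disc gives $\int_E\operatorname{dist}(z,\zeta)^{-1}dA(z)\le2\sqrt{\pi|E|}$. On the torus, first lift $E$ to the fundamental square centered at $\zeta$.

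For $E\subset\{U>t\}$, integration against $\lambda$ gives $t|E|\le4W_1\sqrt{\pi|E|}$. Therefore $P(U>t)\le\min(1,u^2/t^2)$ in both cases. Integrating this tail gives the first bound, and also

$$\int\kappa(U)\,dP\le\int_0^12t\min(1,u^2/t^2)\,dt+\int_1^\infty\tfrac32u^2t^{-3/2}dt\le u^2\big(4+2\log_+(1/u)\big).$$

The decreasing rearrangement of $U$ is at most $u/\sqrt v$. So the last integral in the statement is at most $\int_0^{P(E)}(u/\sqrt v)^{3/2}dv$. ∎

**Theorem A.3 (Two-sided control).** *The function $d_R$ is an invariant Hilbertian metric on normalized diagrams, and*

$$W_2(X,Y)\le d_R(X,Y)\le32\,\Omega\big(W_1(X,Y)\big).$$

*Proof.* Write

$$R=\frac{R_X}{R_Y}=\frac{\prod_{a\in\bar X}(z-a)}{\prod_{b\in\bar Y}(z-b)}.$$

*Upper bound.* Let $\Gamma$ be the bijection of (F2). Off its segments, the function

$$f(z)=\sum_{a\in\bar X}\int_{[\Gamma a,a]}\frac{d\zeta}{\zeta-z}$$

satisfies $e^f=R$ and $|f|\le U$. Thus $\psi(R)\le2\kappa(U)$. Lemma A.2 gives $d_R^2\le64\,\Omega(4W_1)^2\le32^2\,\Omega(W_1)^2$.

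*Lower bound.* Match the common points of $\bar X$ and $\bar Y$ to themselves and cancel them from $R$. Let $n$ be the remaining degree. If $n=0$ then $W_2=0$, so assume $n\ge1$.

For all but finitely many $\theta\in[\pi/2,3\pi/2]$, the ray $\{e^{s+i\theta}:s\in\mathbb R\}$ contains no critical value of $R$. It also avoids $R(\infty)=1$. Its preimage therefore consists of $n$ disjoint arcs $\gamma_1,\dots,\gamma_n$ in $\mathbb C$, parametrized by $R(\gamma_k(s))=e^{s+i\theta}$.

Each $\gamma_k$ runs from a zero $a_k$ to a pole $b_k$. Near a zero or pole of order $m$, the map $R$ has the form $\zeta^{\pm m}$ in a local coordinate, so exactly $m$ arcs end there. The pairs $(a_k,b_k)$ thus complete a bijection $\Gamma_\theta:\bar X\to\bar Y$.

The length of a curve in the spherical metric $|dz|/(1+|z|^2)$ is at least the chordal distance between its endpoints,

$$\operatorname{ch}(a,b)=\frac{|a-b|}{\sqrt{(1+|a|^2)(1+|b|^2)}}.$$

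Normalization gives $\operatorname{ch}(a_k,b_k)\ge\frac23|a_k-b_k|$. Since $\int_{\mathbb R}(1+s^2)^{-3/4}ds\le6$, the Cauchy–Schwarz inequality yields

$$|a_k-b_k|^2\le\frac94\cdot6\int_{\mathbb R}(1+s^2)^{3/4}\frac{|\gamma_k'(s)|^2}{(1+|\gamma_k(s)|^2)^2}\,ds .$$

In our range of angles $\cos\theta\le0$, so $(1+s^2)^{3/4}\le\psi(R(\gamma_k(s)))$. Locally, $s+i\theta\mapsto\gamma_k(s)$ is a holomorphic inverse of $\log R$, with Jacobian $|\gamma_k'|^2$. Sum over $k$, integrate in $\theta$ and change variables:

$$\frac1\pi\int_{\pi/2}^{3\pi/2}\sum_{a\in\bar X}|a-\Gamma_\theta a|^2\,d\theta\le\frac{27}2\int\psi(R)\,d\mu\le d_R^2 .$$

By (F1), $W_2\le d_R$.

Finally, $d_R^2$ is finite, is CND by Lemma A.1, and vanishes only when $X=Y$. Hence $d_R$ is a Hilbertian metric. Invariance follows from $R_{X+Z}=R_XR_Z$. ∎

**Proposition A.4 (Evaluation).** *Let $N\ge2$ and $\varepsilon,\tau\in(0,1)$. With probability at least $3/4$, one can compute $d_R^2$ up to an error $\varepsilon d_R^2+\tau$ in $O(\varepsilon^{-2}N\log^2N\log(N/\tau))$ operations.*

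*Proof. Step 1: a mean value inequality.* Let $f$ be holomorphic on the unit disc, and let $M$ be the mean of $\psi(e^f)$ there. We claim that $\psi(e^{f(0)})\le CM$.

Let $v$ be the mean of $|\operatorname{Re}f|$. The function $(1+s^2)^{3/4}-1$ is convex and at least $c\kappa(|s|)$, so $\kappa(v)\le CM$ by Jensen's inequality. The interior gradient estimate for harmonic functions gives $|f(\zeta)-f(0)|\le Cv$ for $|\zeta|\le\frac12$. By Lemma A.1, $\sqrt{\psi(\cdot/\cdot)}$ obeys the triangle inequality, and hence

$$\psi(e^{f(0)})\le2\psi(e^{f(\zeta)})+4\kappa(Cv).$$

Averaging over $|\zeta|\le\frac12$ proves the claim.

*Step 2: a pointwise bound.* Put $G=\psi(R)$ and $I=\int G\,d\mu$. Let $\mathcal Z$ be the support of $\bar X+\bar Y$, let $a(z)$ be its Euclidean nearest point to $z$, and put $\delta(z)=\operatorname{ch}(z,a(z))$. By normalization, all of $\mathcal Z$ is at chordal distance at least $\delta(z)/2$ from $z$.

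Rotate the sphere so that $z$ becomes $0$. On the disc of radius $\delta(z)/2$, the function $R$ then has a holomorphic logarithm, and $d\mu\ge dA/(2\pi)$. Step 1 gives $\delta(z)^2G(z)\le CI$.

*Step 3: sampling.* Let $\eta=c\tau^2N^{-4}$ and $\Lambda=2\log(1/\eta)$. Draw $a$ uniformly from $\mathcal Z$. Then draw $z$ with $\mu$-density $1/(\Lambda\operatorname{ch}(z,a)^2)$ on $\{\operatorname{ch}(z,a)\ge\eta\}$. This is a probability density, because $\operatorname{ch}(\cdot,a)^2$ is uniform on $[0,1]$ under $\mu$. The variable

$$T=|\mathcal Z|\,\Lambda\,\delta(z)^2G(z)\,1_{\{a=a(z)\}}$$

has mean $\int_{\{\delta\ge\eta\}}G\,d\mu$ and lies in $[0,CN\Lambda I]$. Its variance is therefore at most $CN\Lambda I^2$. By Chebyshev's inequality, $O(\varepsilon^{-2}N\Lambda)$ samples estimate its mean within $\varepsilon I$ with probability $3/4$.

The omitted set has measure at most $2N\eta^2$. Since $G\le2U^{3/2}$ and $W_1\le N$, Lemma A.2 bounds the bias by $CN^{7/4}\eta^{1/2}$. This is at most $\tau/16$ for small $c$.

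Nearest-point queries cost $O(\log N)$ after $O(N\log N)$ preprocessing [21]. A degree-$N$ polynomial can be expanded from its roots and evaluated at $N$ points in $O(N\log^2N)$ operations [20]. Processing the samples in batches of $N$ gives the stated cost. ∎

**Theorem A.5 (Optimal modulus).** *Let $d$ be an invariant Hilbertian metric on normalized diagrams with $W_2\le d$. For all integers $n\ge1$ and $k\ge0$, there are $n$-point diagrams $X,Y$ with*

$$W_1(X,Y)=\sqrt n\,W_2(X,Y)=t:=2^{-k-3},\qquad d(X,Y)\ge\Omega(t)/3 .$$

*Proof.* We adapt the iteration used for diamond graphs [22]. Work on a segment of length $1/8$ in the triangle, at distance at least $1/4$ from $\Delta$. Leaving a point unmatched is then never optimal in the comparisons below.

For distinct $x,y$ on the segment, put $q(x,y)=d(\{x\},\{y\})^2/|x-y|^2\ge1$, and let $m$ be their midpoint. Consider the quadrilateral

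$$\{x,m\},\quad\{m,m\},\quad\{m,y\},\quad\{x,y\}.$$

By invariance, two of its sides equal $d(\{x\},\{m\})$, two equal $d(\{m\},\{y\})$, and one diagonal equals $d(\{x\},\{y\})$. The other diagonal is at least $W_2(\{m,m\},\{x,y\})=|x-y|/\sqrt2$. In a Hilbert space, the sum of the squared diagonals is at most the sum of the squared sides. Hence

$$q(x,y)+\tfrac12\le\tfrac12\big(q(x,m)+q(m,y)\big).$$

After $k$ bisections we find $x,y$ with $|x-y|=t$ and $q(x,y)\ge1+k/2\ge\Omega(t)^2/(9t^2)$.

Now take equally spaced points $x=x_0,\dots,x_n=y$. Put $X=\{x_0,\dots,x_{n-1}\}$ and $Y=\{x_1,\dots,x_n\}$. Invariance gives $d(X,Y)=d(\{x\},\{y\})$. The displacements of any bijection sum to $y-x$, so $x_i\mapsto x_{i+1}$ is optimal for both $W_1$ and $W_2$. ∎

The next lemma turns paths with short steps into an assignment of small cost.

**Lemma A.6 (Relay lemma).** *Let $\mathsf A,\mathsf B$ be disjoint sets of $N$ labelled points each. Consider $N$ finite sequences in $\mathsf A\cup\mathsf B$, whose first terms enumerate $\mathsf A$ and whose last terms enumerate $\mathsf B$. Give each occurrence $v$ of a point a weight $w_v\ge0$, equal to zero for first and last terms. Assume that consecutive occurrences $v,v'$ are at distance at most $w_v+w_{v'}$. Let $\rho_z$ be the total weight of the occurrences of $z$.*

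*Then one can sample, in time linear in the total length of the sequences, a bijection $\Gamma:\mathsf A\to\mathsf B$ such that, for $p\ge1$,*

$$\mathbb E\sum_a|a-\Gamma a|^p\le(16p)^p\sum_z\rho_z^p .$$

*Proof. Step 1: rewiring.* Each point $z$ occurs exactly once as a first or last term. Call this its *end occurrence*, and raise its weight to $\rho_z$. Independently, each $z$ picks one of its occurrences $v$ with probability $w_v/(2\rho_z)$. If $\rho_z=0$, it picks its end occurrence.

Join consecutive occurrences by directed links. If $b\in\mathsf B$ picks an interior occurrence, transfer the outgoing link of that occurrence to the end occurrence of $b$. If $a\in\mathsf A$ picks an interior occurrence, transfer its incoming link to the end occurrence of $a$. Link lengths do not change. They are still bounded by the sum of the two weights, since an end occurrence is a heaviest occurrence of its point.

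Every occurrence now has one incoming and one outgoing link, except that the picks of $\mathsf A$ have no incoming link and the picks of $\mathsf B$ have no outgoing link. The links thus form cycles and $N$ disjoint paths. The paths define $\Gamma$.

*Step 2: one path.* Fix $a$, condition on all picks of $\mathsf A$, and follow the path from $a$. At an interior occurrence of $b\in\mathsf B$, reveal only whether it is picked. At the end occurrence of $b$, reveal the pick of $b$. This information determines the next step.

Call an occurrence of $b$ on the path *fresh* if the end occurrence of $b$ was not met strictly earlier. Let $S_a$ be the total weight of the fresh occurrences. The non-fresh occurrences of $b$ weigh at most $\rho_b$ in total, and they follow a fresh occurrence of weight $\rho_b$. So all occurrences of points of $\mathsf B$ on the path weigh at most $2S_a$.

On arrival at a fresh occurrence $v$ of $b$, the only information on the pick of $b$ is that certain other occurrences were not picked. The conditional probability $h$ of stopping at $v$ therefore satisfies $w_v\le2\rho_bh$.

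We now use the standard argument for compensators [23]. Let $w_i$ be the successive fresh weights and $s_i=w_1+\dots+w_i$. Convexity gives $S_a^p\le p\sum_iw_is_i^{p-1}$. Both $w_i$ and $s_i$ are known on arrival, and $s_i=S_a$ if the path stops there. Hence

$$\mathbb ES_a^p\le2p\,\mathbb E\big[\rho_{\Gamma a}S_a^{p-1}\big].$$

Hölder's inequality gives $\mathbb ES_a^p\le(2p)^p\,\mathbb E\rho_{\Gamma a}^p$. Since $\Gamma$ is a bijection, $\sum_a\mathbb ES_a^p\le(2p)^p\sum_b\rho_b^p$.

*Step 3: conclusion.* Reverse all links and exchange the roles of $\mathsf A$ and $\mathsf B$. This gives quantities $S'_b$ with $\sum_b\mathbb E(S'_b)^p\le(2p)^p\sum_a\rho_a^p$. The length of a path is at most twice its total weight, so $|a-\Gamma a|\le4(S_a+S'_{\Gamma a})$. The claim follows. ∎

**Theorem A.7 (Fast assignment).** *Let $1\le p\le2$. Let $j_0\le J$ be integers with $2^J\ge\operatorname{diam}(\bar X+\bar Y)$, and put $L=J-j_0+1$. Fix a shift $\omega$ for which no point of $\bar X+\bar Y$ lies on a level-$j_0$ grid line. In $O(NL)$ expected operations, one can compute $D^2=\sum_{j=j_0}^J2^{jp}E_j^\omega$ and a bijection $\Gamma:\bar X\to\bar Y$ with*

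$$\sum_a|a-\Gamma a|^p\le C\big(D^2+N2^{j_0p}\big).$$

*Proof. Step 1: an integer flow.* Write $\sigma(g_e)=n_e+\epsilon_e$, where $n_e$ is the nearest integer and ties are rounded toward zero. Then $n_e$ changes sign with the orientation of $e$. Also $|n_e|\le2|\sigma(g_e)|$ and $|\epsilon_e|\le\frac12|\sin(\pi\sigma(g_e))|$. Define the integers

$$k_Q=\sigma(Q)-\sum_{e\in\partial Q}n_e,\qquad F_e=\begin{cases}n_e-n_{e'}-n_{e''}&\text{above level }j_0,\\ n_e&\text{at level }j_0.\end{cases}$$

Each point of $\bar X$ sends one unit to its level-$j_0$ cell, and each point of $\bar Y$ receives one unit from its level-$j_0$ cell. Each cell $Q$ sends $F_e$ to its neighbor across $e\in\partial Q$, and sends $k_Q$ to its parent. The level-$J$ cells have an auxiliary root as their common parent. Negative amounts flow in the opposite direction.

The flow is conserved at level $j_0$ by definition. At higher levels, interior edges cancel and give

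$$\sum_{Q'\text{ child of }Q}k_{Q'}=\sigma(Q)-\sum_{e\in\partial Q}(n_{e'}+n_{e''})=k_Q+\sum_{e\in\partial Q}F_e .$$

It is conserved at the root because $\sigma$ has total mass zero.

*Step 2: cost and load.* By (1),

$$k_Q=\sigma(\phi_Q)+\sum_{e\in\partial Q}\epsilon_e,\qquad F_e=\sigma(b_e)-\epsilon_e+\epsilon_{e'}+\epsilon_{e''},$$

where the second identity holds above level $j_0$.

An integer $m=s+\epsilon_1+\dots+\epsilon_4$ with $|\epsilon_i|\le\frac12$ satisfies $|m|\le C(\psi_0(s)+\sum\epsilon_i^2)$. Indeed, if $|s|\ge\frac12$, then $|m|\le5|s|\le C\psi_0(s)$. If $|s|<\frac12$ and $m\ne0$, then $|m|\le2$ and $\sum\epsilon_i^2\ge\frac1{16}$.

Let $r_Q$ be the side of $Q$, and let $M_Q$ be the sum of the absolute flows on the arcs incident to $Q$. At level $j_0$ we have $\sum_e|n_e|\le CN$. Together with the preceding bound, this gives

$$\sum_Qr_Q^pM_Q\le C\big(D^2+N2^{j_0p}\big).\tag{2}$$

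Let $N_Q$ count, with multiplicity, the points of $\bar X+\bar Y$ within $3r_Q$ of the center of $Q$. Each $|n_e|$ is at most the number of points in $B(c_e,2|e|)$. The definitions of $k_Q$ and $F_e$ therefore give

$$M_Q\le CN_Q.\tag{3}$$

*Step 3: relays.* From each point of $\bar X$, follow unused units of flow until a point of $\bar Y$ is reached. This produces $N$ walks with distinct endpoints, which together visit each cell $Q$ at most $M_Q$ times. Delete the visits to the root.

Replace each visit to $Q$ by one of the $N_Q$ nearby points, with weight $4r_Q$. By (3), this can be done using each point at most $C$ times per cell.

The resulting sequences satisfy the hypotheses of Lemma A.6. Consecutive cells $Q,Q'$ have centers within $r_Q+r_{Q'}$, so their replacements are within $4r_Q+4r_{Q'}$. An endpoint lying in $Q$ is within $4r_Q$ of the replacement of $Q$. A step across the deleted root has length at most $2^J$.

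A point $z$ is used at most $C$ times per level, and the weights are geometric in the level. So $\rho_z$ is at most $C$ times the largest weight at $z$. Consequently $\sum_z\rho_z^p\le C\sum_Qr_Q^pM_Q$. Lemma A.6 and (2) give the desired bound in expectation. Resample until the cost is at most twice the bound of Lemma A.6. By Markov's inequality, this takes at most two trials on average.

Each point affects $O(1)$ features per level, and $\sum_QM_Q=O(NL)$ by (3). Storing the relevant cells in hash tables gives the running time. ∎

**Theorem A.8 (Grid metrics).** *For $1<p<2$, $d_p$ is an invariant Hilbertian metric on all diagrams, and*

$$c\,W_p^p\le d_p^2\le C\Big(\frac1{p-1}+\frac1{(2-p)^2}\Big)W_1^p .$$

*On normalized diagrams, $d_2$ is an invariant Hilbertian metric with $cW_2\le d_2\le CW_1(1+\log_+(1/W_1))$.*

*Proof. Lower bound.* Apply Theorem A.7 and (F1), taking $J=1$ when $p=2$. Average over $\omega\in[0,2^J)^2$ and let $j_0\to-\infty$.

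*Upper bound.* Fix $r=2^j$ and put $V=\omega+r\mathbb Z^2$. For almost every $\omega$, the segments of (F2) avoid $V$ and their endpoints avoid the grid lines. For an edge $e=[u,v]$,

$$e^{2\pi ig_e(x)}=\frac{(v-x)/|v-x|}{(u-x)/|u-x|}\,e^{-2\pi ih_e(x)}.$$

The right side is locally Lipschitz off $\{u,v\}$, including across $e$. Its local Lipschitz constant is at most $C/\operatorname{dist}(x,V)$, and it equals $1$ outside $B(c_e,2r)$. For complex numbers of modulus one, $|\prod\zeta_i-1|\le\sum|\zeta_i-1|$. Integration along the segments therefore gives

$$|\sin(\pi\sigma(g_e))|\le C\int_{\bar B(c_e,2r)}\frac{d\lambda(x)}{\operatorname{dist}(x,V)}.$$

The functions $\phi_Q$ and $b_e$ are $C/r$-Lipschitz and supported in balls of radius $3r$. Since $\operatorname{dist}(x,V)\le r$, the same estimate over those balls holds for $|\sigma(\phi_Q)|$ and $|\sigma(b_e)|$.

The balls have bounded overlap. So the sum $T$ of all these quantities is at most $CU(\omega)$, where $U$ is the torus potential of Lemma A.2. As $\psi_0(s)\le\min(|s|,s^2)$, we have $E_j^\omega\le\min(T,T^2)\le\min(T,\kappa(T))$. Lemma A.2 yields

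$$\bar E_j\le C\min\big(W_1/r,\ \Omega(W_1/r)^2\big).$$

Summing over dyadic $r$ gives

$$d_p^2\le C\sum_{r\le W_1}r^{p-1}W_1+C\sum_{r>W_1}r^{p-2}W_1^2\big(2+\log(r/W_1)\big).$$

For $1<p<2$, the two sums are at most $CW_1^p/(p-1)$ and $CW_1^p/(2-p)^2$. For $p=2$, only $r\le2$ occurs, and the total is at most $CW_1^2(1+\log_+(1/W_1))^2$.

Each $E_j^\omega$ depends only on $\sigma$, and is CND in $(X,Y)$ by Lemma A.1. Together with the two bounds, this gives the metric properties. ∎

**Corollary A.9 (Optimal exponent).** *Let $1<p<2$ and $\beta>0$. There is a Hilbertian metric $d$ on all diagrams with $W_p^\beta\le d\le KW_1^\beta$, for some $K<\infty$, if and only if $\beta\le p/2$. With $W_2$ in place of $W_p$, an invariant such metric exists if and only if $\beta<1$.*

*Proof.* If $\beta\le p/2$, take a multiple of $d_p^{2\beta/p}$. It is invariant, and it is Hilbertian by [19]. Since $W_2\le W_p$, this also settles existence for $W_2$ and every $\beta<1$.

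Conversely, choose $n$ pairs of points at distance $1$, with the pairs far from each other and from $\Delta$. Selecting one point from each pair gives a cube of diagrams. Its edges have $W_1=1$, and its antipodal pairs have $W_p=n^{1/p}$. Enflo's inequality [10] states that, for any map from $\{0,1\}^n$ to a Hilbert space, the sum of the $2^{n-1}$ squared antipodal distances is at most the sum of the $n2^{n-1}$ squared edge lengths. Hence $n^{2\beta/p}\le K^2n$ for every $n$, which forces $\beta\le p/2$.

For $p=2$ the same argument excludes $\beta>1$. Theorem A.5 excludes $\beta=1$ for invariant metrics. ∎
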